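# A Short Proof of Rate Optimal Recovery on Coloured Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a block model with a fixed number K of clusters, each of size at least n/(βK), and a fixed number of edge colours. The within-cluster and between-cluster colour laws are unknown, their ratios are bounded, and their Rényi divergence I satisfies nI → ∞. We give a short proof that a polynomial time procedure misclassifies a fraction at most exp(−(1−o(1))nI/(βK)) of the nodes, with probability tending to one. The only results quoted are the inequalities of Bernstein and Grothendieck.

## 1 Preliminary

Let $\sigma_0:[n]\to[K]$, with $K\ge2$, be a clustering with cluster sizes $n_1,\dots,n_K$. Each pair $u<v$ independently receives a colour $A_{uv}=A_{vu}\in\{0,\dots,L\}$, where 0 stands for a missing edge. The colour has law $P$ if $\sigma_0(u)=\sigma_0(v)$ and law $Q$ otherwise. For constants $\beta,\rho\ge1$ we assume:

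**A1** $\;n_k\ge n/(\beta K)$ for all $k$.

**A2** $\;P_l\le\rho Q_l$ and $Q_l\le\rho P_l$ for $0\le l\le L$.

For a clustering $\sigma$ of a set $V\subseteq[n]$, the number of errors $\operatorname{err}(\sigma)$ is the Hamming distance from $\sigma$ to $\sigma_0$ on $V$, minimized over renamings of the labels. Put

$$I=-2\log\sum_l\sqrt{P_lQ_l},\qquad \varepsilon=\sqrt{\frac{L}{nI}},\qquad m=\min_{j\ne k}\frac{n_j+n_k}{2}\ \ge\ \frac n{\beta K}.$$

We reprove the main result of [1], its Proposition 4.1. It says that for fixed $K$ and $L$, sparse graphs and $nI\to\infty$, a two-stage procedure attains the error rate $\exp(-(1-o(1))nI/(\beta K))$ without knowing $P$ or $Q$.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K,\beta,\rho$. We always take $\varepsilon$ below a small constant of this kind. Since $I\le\log\rho$ (Lemma 7.1), this makes $n$ large and gives $1/n\le\varepsilon$. We write

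$$s_l=P_l+Q_l+\frac1n,\qquad \|x\|_s^2=\sum_l\frac{x_l^2}{s_l},\qquad d_l=\frac{|P_l-Q_l|}{\sqrt{s_l}},\qquad H=\sum_l\big(\sqrt{P_l}-\sqrt{Q_l}\big)^2 .$$

## 2 Rate Optimal Recovery

Let $B_l$ be the adjacency matrix of colour $l$, with zero diagonal. Let $J$ be the all-ones matrix, and let $Z_\sigma$ have entries $\mathbf 1(\sigma(u)=\sigma(v))$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are entrywise, and $X_v$ is row $v$ of $X$. Among matrices indexed by $V$, define

$$\mathcal X(V)=\{X=X'-X'' :\ X',X''\succeq0,\quad X'_{vv},X''_{vv}\le2,\quad |X_{uv}|\le1\ \text{ for all }u,v\}.$$

This set contains $J$, $Z_\sigma$, $J-Z_\sigma$ and $\pm(2Z_\sigma-J)$.

Let $F_l(\sigma)$ be the frequency of colour $l$ among the pairs that $\sigma$ joins, and $G_l(\sigma)$ its frequency among the pairs that $\sigma$ separates. We set $0/0=0$ and break ties by fixed rules.

**Stage 1. Cluster a node set $V$ roughly.** All matrices are restricted to $V$.

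1. Let $b_l$ be the average entry of $B_l$. Find $(\hat l,\hat X)$ maximizing
$$\frac{\langle B_l-b_lJ,\,X\rangle}{\sqrt{b_l+1/n}}\qquad\text{over }0\le l\le L,\ X\in\mathcal X(V).$$
2. Choose $w_1,\dots,w_K\in V$ minimizing $\sum_v\min_k\|\hat X_v-\hat X_{w_k}\|_1$. Give each $v$ the label $k$ that attains its minimum.

**Stage 2. Refine.**

1. For each node $u$:
   - (a) Run Stage 1 on $[n]\setminus\{u\}$ and call the result $\sigma_u$.
   - (b) Set $\hat P_l=F_l(\sigma_u)+1/n$ and $\hat Q_l=G_l(\sigma_u)+1/n$.
   - (c) Extend $\sigma_u$ to $u$ by the label $k$ that maximizes
$$S_k=\sum_{v\ne u:\ \sigma_u(v)=k}\log\big(\hat P_{A_{uv}}/\hat Q_{A_{uv}}\big).$$
2. (Consensus.) Output $\hat\sigma(u)=\arg\max_k\big|\sigma_1^{-1}(k)\cap\sigma_u^{-1}(\sigma_u(u))\big|$.

The only inputs are the graph and $K$. Stage 1 consists of $L+1$ semidefinite programs, for which additive accuracy $n^{3/2}$ suffices, and a search over at most $n^K$ tuples. For fixed $K$ the running time is therefore polynomial.

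**Proposition 2.1.** *Assume A1 and A2. There are $\varepsilon_0,C>0$, depending only on $K,\beta,\rho$, such that if $\varepsilon\le\varepsilon_0$, then*

$$\mathbb P\left(\frac{\operatorname{err}(\hat\sigma)}n\ge e^{-(1-C\varepsilon)mI}\right)\le(L+1)e^{-n}+K\exp\left(-\frac{\sqrt{LnI}}{\beta K}\right).$$

*In particular, fix $K,L,\beta,\rho$ and let $\omega_n\to\infty$. With $\eta=C\sqrt{L/\omega_n}\to0$,*

$$\lim_{n\to\infty}\ \sup_{\sigma_0,P,Q}\ \mathbb P\left(\frac{\operatorname{err}(\hat\sigma)}n\ge\exp\Big(-(1-\eta)\frac{nI}{\beta K}\Big)\right)=0,$$

*where the supremum is over all parameters satisfying A1, A2 and $nI\ge\omega_n$.*

The second display is the guarantee of [1], without its sparsity assumption. The first also allows $L=o(nI)$, and gives the exponent $nI/2$ when $K=2$. For fixed $L$ it yields exact recovery when $\liminf mI/\log n>1$, which for equal clusters is the threshold of [7]. For lower bounds, see [12] and [10].

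The closest published result is Proposition 6.1 of [10], which also lets $L$ and $\rho$ grow. Both [1] and [10] run a trimmed spectral clustering on every colour, select a colour by its estimated divergence, and then refine. Rare colours are handled by discarding in [1] and by injecting noise in [10]. Our added $1/n$ is a deterministic form of that noise. The results of [11] and [2] cover more general block structures, but they need stronger separation and exclude very rare colours. The algorithm for general interactions in [3] takes $P$ and $Q$ as input.

Several of our ingredients are borrowed. Leaving out one node and then running consensus is the scheme of [5]. Lemma 3.1 and its use for semidefinite programs are the method of [6], which [9] applied to coloured graphs with two clusters. The rounding argument is the usual one for $K$-means, as in [8]. Bounding the mean of a square-root likelihood ratio under a nearby law goes back to the robust tests of Le Cam and Birgé [4].

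The proof has three steps, and each removes a part of the argument in [1].

- In Section 3, one deviation bound controls the estimates for all balanced clusterings at once. There is no division into informative and uninformative colours.
- In Section 4, one identity and Cauchy–Schwarz replace the expansions of $\hat P_l/\hat Q_l$ and the three claims in Section 6 of [1].
- In Section 5, the same deviation bound gives the rough clustering. No trimming, spectral norm estimate or separate analysis of colour selection is needed.

Section 6 is not used for Proposition 2.1. It shows that the same steps cover the spectral procedure of [1], given the spectral guarantee that [1] quotes and two conventions stated there.

## 3 Estimation

**Lemma 3.1.** *With probability at least $1-(L+1)e^{-n}$,*

$$|\langle B_l-\mathbb EB_l,X\rangle|\le48\,n^{3/2}\sqrt{s_l}\qquad\text{for all }l,\ V\subseteq[n],\ X\in\mathcal X(V).\tag{3.1}$$

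*Proof.* Padding with zeros reduces to $V=[n]$. Let $D=B_l-\mathbb EB_l$ and $t=6n^{3/2}\sqrt{s_l}$. Since $s_l\ge1/n$, we have $t\le6n^2s_l$. For $x,y\in\{\pm1\}^n$, the sum

$$x^\top Dy=\sum_{u<v}(x_uy_v+x_vy_u)D_{uv}$$

has independent centred terms bounded by 2, and variance at most $2n^2s_l$. By Bernstein's inequality, it exceeds $t$ with probability at most $\exp(-t^2/(12n^2s_l))=e^{-3n}$.

A union bound over the $4^n$ choices gives $\max_{x,y}x^\top Dy\le t$, except with probability $e^{-n}$. Grothendieck's inequality, applied to $X'/2$ and $X''/2$, then gives $|\langle D,X\rangle|\le8t$. Finally, take a union bound over $l$. □

Call a clustering *balanced* if each of its $K$ clusters has at least $n/(2\beta K)$ nodes.

**Proposition 3.2.** *Assume (3.1). Let $\sigma$ be a clustering of at least $n-1$ nodes, and write $F=F(\sigma)$, $G=G(\sigma)$, $\hat P_l=F_l+1/n$ and $\hat Q_l=G_l+1/n$.*

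*(a) If $\sigma$ is balanced, there are $\lambda,\mu\in[0,1]$ such that, for all $l$,*

$$F_l=P_l+\lambda(Q_l-P_l)+O\big(\sqrt{s_l/n}\big),\qquad G_l=Q_l+\mu(P_l-Q_l)+O\big(\sqrt{s_l/n}\big).\tag{3.2}$$

*Moreover, $\hat P_l\asymp s_l\asymp\hat Q_l$.*

*(b) If $\operatorname{err}(\sigma)\le\theta n$ with $\varepsilon\le\theta\le c$, then $\sigma$ is balanced, $\lambda,\mu\le C\theta$, and*

$$\|\hat P-P\|_s+\|\hat Q-Q\|_s\le C\theta\sqrt I .$$

*The last bound also holds with $F,G$ in place of $\hat P,\hat Q$.*

*Proof.* (a) The clustering joins $N\ge cn^2$ ordered pairs of distinct nodes, and $F_l=\langle B_l,Z_\sigma\rangle/N$. Let $\lambda$ be the fraction of these pairs that $\sigma_0$ separates. Then (3.1) with $X=Z_\sigma$ gives the first formula. The second follows in the same way from $X=J-Z_\sigma$. Lemma 7.2 gives the last assertion.

(b) Each cluster has at least $n/(\beta K)-1-\theta n$ nodes, so $\sigma$ is balanced. At most $2\theta n^2$ ordered pairs contain a misclassified node, so $\lambda,\mu\le C\theta$. By Lemma 7.1, $\|P-Q\|_s\le\sqrt{2I}$. The remainders in (3.2) and the added $1/n$ are $O(\sqrt{s_l/n})$, so their $s$-norm is at most $C\sqrt{(L+1)/n}\le C\varepsilon\sqrt I$. □

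## 4 Bounding the probability of misclassification

In this section, steps 1(a) and 1(b) of Stage 2 may be replaced by any rule that computes $\sigma_u,\hat P,\hat Q$ from $A_{-u}$, the graph without $u$. Fix $\kappa>0$, on which constants may now depend. Call $u$ *ready* if

1. $\operatorname{err}(\sigma_u)\le\theta n$ on $[n]\setminus\{u\}$;
2. $\|\hat P-P\|_s+\|\hat Q-Q\|_s\le\theta\sqrt I$;
3. $\sum_l\hat P_l=\sum_l\hat Q_l$, and $\hat P_l,\hat Q_l\ge\kappa s_l$ for all $l$.

This event depends only on $A_{-u}$.

**Proposition 4.1.** *If $\varepsilon\le\theta\le c$, then*

$$\mathbb E\left[\frac{\operatorname{err}(\hat\sigma)}n\,\mathbf 1(\text{all nodes are ready})\right]\le Ke^{-(1-C\theta)mI}.$$

### 4.1 Proof

**One edge.** Condition on a value of $A_{-u}$ for which $u$ is ready. Put

$$r_l=\sqrt{\hat P_l/\hat Q_l},\qquad \hat H=\sum_l\Big(\sqrt{\hat P_l}-\sqrt{\hat Q_l}\Big)^2=\sum_l\hat Q_l(r_l-1)^2 .$$

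Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, conditions 2 and 3 and the Euclidean triangle inequality give $|\hat H^{1/2}-H^{1/2}|\le C\theta\sqrt I$. As $H\le I$, it follows that $H-C\theta I\le\hat H\le CI$.

The vectors $\hat P$ and $\hat Q$ have equal mass, so $\sum_l\hat Q_l(r_l-1)=-\hat H/2$. Hence, for any probability vector $R$, Cauchy–Schwarz gives

$$\sum_lR_lr_l=1-\frac{\hat H}2+\sum_l(R_l-\hat Q_l)(r_l-1)\ \le\ 1-\frac{\hat H}2+\|R-\hat Q\|_s\sqrt{\hat H/\kappa}.\tag{4.1}$$

For $R=Q$, the right side is at most $1-H/2+C\theta I$, and $1-H/2=e^{-I/2}\ge\rho^{-1/2}$. For $R=P$, it is at most $1+CI$, because $\|P-\hat Q\|_s\le C\sqrt I$. Exchanging $(P,\hat P)$ with $(Q,\hat Q)$ replaces $r$ by $1/r$. Therefore

$$\sum_lQ_lr_l,\ \ \sum_l\frac{P_l}{r_l}\ \le\ e^{-(1/2-C\theta)I},\qquad\qquad\sum_lP_lr_l,\ \ \sum_l\frac{Q_l}{r_l}\ \le\ e^{CI}.\tag{4.2}$$

**One node.** Rename the labels of $\sigma_u$ so that it differs from $\sigma_0$ on at most $\theta n$ nodes of $[n]\setminus\{u\}$. Let $a=\sigma_0(u)$ and $k\ne a$. The edges at $u$ are independent of each other and of $A_{-u}$. Markov's inequality for $e^{(S_k-S_a)/2}$ gives

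$$\mathbb P(S_k\ge S_a\mid A_{-u})\le\prod_{v\ne u:\ \sigma_u(v)=k}\mathbb E\big[r_{A_{uv}}\mid A_{-u}\big]\prod_{v\ne u:\ \sigma_u(v)=a}\mathbb E\big[r_{A_{uv}}^{-1}\mid A_{-u}\big].$$

At least $n_a+n_k-1-\theta n\ge2m-2\theta n$ factors come from correctly labelled nodes, and these obey the first bound in (4.2). The other factors number at most $\theta n$ and obey one of the two bounds, so each is at most $e^{CI}$. Since $n\le\beta Km$, the product is at most $e^{-(1-C\theta)mI}$. Summing over $k$, we get

$$\mathbb P\big(u\text{ is ready and }\sigma_u(u)\ne\sigma_0(u)\big)\le Ke^{-(1-C\theta)mI}.\tag{4.3}$$

**Consensus.** Suppose all nodes are ready, and rename every $\sigma_u$ as above. This leaves the set $\sigma_u^{-1}(\sigma_u(u))$ unchanged, and renaming $\sigma_1$ only permutes the output labels. Each extended $\sigma_u$ now differs from $\sigma_0$ on at most $2\theta n$ nodes.

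If $\sigma_u(u)=\sigma_0(u)=a$, then $|\sigma_1^{-1}(k)\cap\sigma_u^{-1}(a)|$ is at least $n_a-4\theta n$ for $k=a$, and at most $4\theta n$ otherwise. So $\hat\sigma(u)=a$ once $8\theta<1/(\beta K)$. Averaging (4.3) over $u$ finishes the proof. □

## 5 The initial clustering

**Proposition 5.1.** *Assume (3.1). On every set $V$ of at least $n-1$ nodes, Stage 1 makes at most $C\varepsilon n$ errors.*

*Proof.* Restrict all matrices to $V$. Let $Z=Z_{\sigma_0}$, let $z$ be its average entry, and put

$$M=Z-zJ,\qquad Y=2Z-J.$$

By A1, $c\le z\le1-c$. So every entry of $M$ has absolute value at least $c$, and $Y$ is the matrix of signs of $M$.

**The program.** We have $\mathbb EB_l=Q_lJ+(P_l-Q_l)Z-P_l\,\mathrm{Id}$ and $nP_l\le n^{3/2}\sqrt{s_l}$. By (3.1), for all $X\in\mathcal X(V)$,

$$\langle B_l,X\rangle=Q_l\langle J,X\rangle+(P_l-Q_l)\langle Z,X\rangle+O\big(n^{3/2}\sqrt{s_l}\big).$$

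Taking $X=J$ gives $b_l=Q_l+z(P_l-Q_l)+O(\sqrt{s_l/n})$, so $b_l+1/n\asymp s_l$ by Lemma 7.2. Subtracting $b_l\langle J,X\rangle$ and normalizing, we find that the objective equals

$$\delta_l\langle M,X\rangle+O(n^{3/2}),\qquad\text{where }\ \delta_l=\frac{P_l-Q_l}{\sqrt{b_l+1/n}}.$$

Here $|\delta_l|\asymp d_l$, so $\delta=\max_l|\delta_l|\ge c/(\varepsilon\sqrt n)$ by Lemma 7.1. Compare the maximizer with the feasible points $\pm Y$ at a colour attaining $\delta$. This gives

$$\delta\,|\langle M,\hat X\rangle|\ge\delta\langle M,Y\rangle-Cn^{3/2}.$$

Step 2 of Stage 1 is unaffected by the sign of $\hat X$, so we may assume $\langle M,\hat X\rangle\ge0$. Since $|\hat X_{uv}|\le1$, we have $M_{uv}(Y_{uv}-\hat X_{uv})=|M_{uv}|\,|Y_{uv}-\hat X_{uv}|$. Hence

$$c\,\|Y-\hat X\|_1\le\langle M,Y-\hat X\rangle\le Cn^{3/2}/\delta\le C\varepsilon n^2 .$$

**Rounding.** Let $e_v=\|\hat X_v-Y_v\|_1$. Rows of $Y$ are equal within a true cluster, and at distance at least $2n/(\beta K)$ across clusters. Choosing from each true cluster the node with the smallest $e_v$ gives centres of cost at most $2\sum_ve_v$. The optimal centres and the output $\sigma$ therefore satisfy

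$$\sum_v\|Y_v-\hat X_{w_{\sigma(v)}}\|_1\le3\sum_ve_v\le C\varepsilon n^2 .$$

Call $v$ good if its term on the left is less than $n/(\beta K)$. All but $C\varepsilon n$ nodes are good, so each true cluster contains a good node. By the triangle inequality, good nodes from different true clusters receive different labels. There are only $K$ labels, so $\sigma$ agrees with $\sigma_0$ on all good nodes, up to renaming. □

### 5.1 Proof of Proposition 2.1

When (3.1) holds, Propositions 5.1 and 3.2 show that every node is ready, with $\theta=C\varepsilon$ and $\kappa=c$. The two masses in condition 3 both equal $1+(L+1)/n$. By Lemma 3.1, Proposition 4.1 and Markov's inequality,

$$\mathbb P\left(\frac{\operatorname{err}(\hat\sigma)}n\ge e^{-(1-C\theta-\varepsilon)mI}\right)\le(L+1)e^{-n}+Ke^{-\varepsilon mI}.$$

Since $m\ge n/(\beta K)$, we have $\varepsilon mI\ge\sqrt{LnI}/(\beta K)$, and both statements follow. □

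## 6 The Spectral Procedure

The procedure of [1] calls a subroutine Spec for uncoloured graphs. For $1\le l\le L$, it computes $\sigma^l=\mathrm{Spec}(B_l)$ and

$$\hat I_l=\frac{(F_l(\sigma^l)-G_l(\sigma^l))^2}{F_l(\sigma^l)\vee G_l(\sigma^l)}.$$

It discards the set $\hat D$ of colours with $\hat I_l\le\tau^2/n$, where $\tau=1$ in Section 4 of [1], and selects $l^*=\arg\max_l\hat I_l$. It then runs Stage 2 with $\sigma_u$ given by Spec on $B_{l^*}$ without $u$, and with the raw frequencies $\hat P=F(\sigma_u)$, $\hat Q=G(\sigma_u)$.

We assume the following property of the subroutine. For spectral clustering, it is the external input that [1] quotes from [5] as its Theorem 10.1. Our Stage 1 with $L=1$ also has it, by Lemma 3.1 and Proposition 5.1.

**(S)** Consider sparse uncoloured block models satisfying A1, possibly with one node deleted, with edge probabilities $p\asymp q$ and $n(p-q)^2/(p+q)\ge\omega_n\to\infty$. Uniformly over these models, Spec makes $o(n)$ errors with probability at least $1-n^{-2}$.

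We also fix two points that [1] leaves open. First, edges of a discarded colour are deleted, that is, recoloured 0. Second, an unbalanced output of Spec is replaced by a fixed balanced clustering. This preserves (S). Without some such rule, $G_l(\sigma^l)$ could be an average over very few pairs, or none.

**Proposition 6.1.** *Fix $K,L,\beta,\rho$ and $\tau>0$. Assume A1, A2, (S), $nI\to\infty$, and $P_l,Q_l\to0$ for $l\ge1$. With the two conventions above, the procedure of [1] satisfies $\operatorname{err}(\hat\sigma)/n<e^{-(1-o(1))mI}$ with probability $1-o(1)$.*

*Proof.* Constants may now depend on $L$ and $\tau$. All $o(1)$ terms are uniform, given the rates in the hypotheses. Call a colour $l\ge1$ *strong* if $nd_l^2\ge\sqrt{nI}$. With probability $1-o(1)$, (3.1) holds, and Spec makes $o(n)$ errors on $B_l$ and on all its one-node deletions, for every strong $l$.

**Strong colours carry the divergence.** By Lemma 7.1, every other colour $l\ge1$ contributes $o(I)$ to $H$. So does colour 0, because $P_0,Q_0\to1$ and

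$$(P_0-Q_0)^2\le\Big(\sum_{l\ge1}s_l\Big)\Big(\sum_{l\ge1}d_l^2\Big)=o(I).$$

Sparsity also gives $I\to0$, so $H=(1-o(1))I$. Thus some strong colour has $d_l^2\ge cI$. Moreover, deleting any set of colours that are not strong preserves A2 and leaves a divergence of at least $(1-o(1))I$.

**Selection.** By (3.2), the frequencies computed from $\sigma^l$ satisfy

$$F_l-G_l=(1-\lambda-\mu)(P_l-Q_l)+O\big(\sqrt{s_l/n}\big).$$

If $\hat I_l>1/n$, then $F_l\vee G_l>1/n$, so $F_l\vee G_l\asymp s_l$ by Proposition 3.2(a). Hence $\hat I_l\le C(d_l^2+1/n)$ for every $l$. For strong $l$ we have $\lambda,\mu=o(1)$, which gives $\hat I_l\ge cd_l^2$. It follows that $l^*$ is strong and that no strong colour is discarded.

A retained colour has $F_l\vee G_l>\tau^2/n$, so it appears on at least $c_1n$ edges, for a constant $c_1>0$. If $P_l+Q_l<c_1/n$, the mean and variance of that count are at most $c_1n/2$. By Chebyshev's inequality, such a colour is retained with probability $O(1/n)$.

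Call a pair $(l,D)$ *admissible* if $l$ is strong, $D$ contains no strong colour, and $P_j+Q_j\ge c_1/n$ for all $j\notin D$. We have shown that $(l^*,\hat D)$ is admissible with probability $1-o(1)$. Admissibility is not random, and there are at most $L2^L$ pairs. By a union bound, it suffices to analyse Stage 2 run with one fixed admissible pair.

**Refinement.** Fix such a pair and work in the recoloured model, where $s_j\asymp P_j\asymp Q_j$ for every remaining colour $j$. Now $\sigma_u$, $F(\sigma_u)$ and $G(\sigma_u)$ depend only on $A_{-u}$. By (S), Lemma 3.1 and Proposition 3.2(b), conditions 1 and 2 of readiness hold for all $u$ with probability $1-o(1)$, for some $\theta=o(1)$.

For condition 3, both masses equal 1. For a fixed balanced $\sigma$, the counts defining $F_j(\sigma)$ and $G_j(\sigma)$ have means at least $cn^2s_j\ge cn$. By Bernstein's inequality, each falls below half its mean with probability at most $e^{-cn}$. There are only $e^{o(n)}$ choices of $u$ and of a clustering of $[n]\setminus\{u\}$ with at most $\theta n$ errors. So, with probability $1-o(1)$, all of them satisfy $F_j,G_j\ge cs_j$ for every $j$.

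All nodes are therefore ready with probability $1-o(1)$. Proposition 4.1 and Markov's inequality conclude the proof as in Section 5.1. □

## 7 Technical Lemmas

**Lemma 7.1.** *Under A2, we have $1-H/2=e^{-I/2}\ge\rho^{-1/2}$ and $I/\sqrt\rho\le H\le I$. For every $l$,*

$$\tfrac12d_l^2\le\big(\sqrt{P_l}-\sqrt{Q_l}\big)^2\le d_l^2+\tfrac1n .$$

*Consequently $\|P-Q\|_s^2\le2I$ and, for small $\varepsilon$, $\max_ld_l\ge c/(\varepsilon\sqrt n)$.*

*Proof.* Both $1-H/2$ and $e^{-I/2}$ equal $\sum_l\sqrt{P_lQ_l}$, which is at least $\rho^{-1/2}\sum_lP_l$. The bounds on $H$ follow from $xe^{-x}\le1-e^{-x}\le x$ at $x=I/2$.

Write $h=(\sqrt{P_l}-\sqrt{Q_l})^2$. Then $h(P_l+Q_l)\le(P_l-Q_l)^2\le2hs_l$, which gives the lower bound on $h$. Adding $h/n\le s_l/n$ to the first inequality and dividing by $s_l$ gives the upper bound. Summing over $l$,

$$(\rho^{-1/2}-2\varepsilon^2)I\le H-\frac{L+1}n\le\sum_ld_l^2\le2I .$$

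So $\max_ld_l^2\ge cI/L=c/(\varepsilon^2n)$. □

**Lemma 7.2.** *Assume A2. If $x\ge0$ is within $O(\sqrt{s_l/n})$ of a convex combination of $P_l$ and $Q_l$, then $x+1/n\asymp s_l$.*

*Proof.* The upper bound follows from $1/n\le s_l$. With $\alpha=1/(1+\rho)$, the convex combination is at least $\alpha(s_l-1/n)$. By the inequality of arithmetic and geometric means,

$$\alpha s_l\le x+\frac\alpha n+C\sqrt{\frac{s_l}n}\le x+\frac{\alpha s_l}2+\frac{C'}n .$$

Rearranging gives the lower bound. □

## 8 Reference Results

Both of the following classical results are stated in [6], as Theorem 4.3 and Fact 3.2.

**Theorem 8.1 (Bernstein).** *Let $\xi_i$ be independent centred variables with $|\xi_i|\le b$ and $\sum_i\operatorname{Var}\xi_i\le v$. For $t>0$,*

$$\mathbb P\Big(\sum_i\xi_i>t\Big)\le\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Theorem 8.2 (Grothendieck).** *For every real $n\times n$ matrix $D$ and every $X\succeq0$ with diagonal entries at most 1,*

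$$|\langle D,X\rangle|\le2\max_{x,y\in\{\pm1\}^n}x^\top Dy .$$
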